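\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bal}{\bm{\alpha}}

\title{Identifiability in Collections of Bipartite Networks:\\
A Short Proof by Unbiased Block Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The colBiSBM of Lacoste, Barbillon and Donnet describes several bipartite
networks with one connectivity matrix. Its identifiability theorem rests on
a single-network result, classically obtained from Hankel determinants and
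Vandermonde matrices. We give a self-contained proof that uses no linear
algebra. A product of shifted entries of one row is an unbiased estimator of
the indicator of that row's block, and every parameter is read from
expectations of such products. This proves the theorem as stated for the iid
model, with Bernoulli or Poisson emissions. For the model with empty blocks,
the stated theorem fails for some patterns of empty blocks. We describe these
patterns exactly and prove the theorem for all the others.
\end{abstract}

\section{Introduction}

\paragraph{Context}
Lacoste, Barbillon and Donnet~\cite{LBD} compare plant--pollinator networks
by fitting bipartite stochastic block models (biSBM) that share a
connectivity matrix. A block is interpreted as an ecological role common to
several networks. This interpretation requires the law of the data to
determine the blocks and their correspondence between networks. The main
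theorem of~\cite{LBD}, its Property~1, gives conditions for this in two
models: the iid-colBiSBM, and the $\pi\rho$-colBiSBM, in which block
proportions may vary and vanish. Its proof applies the theorem of Keribin et
al.~\cite{KBCG} to individual networks and, in the second model, merges the
resulting matrices one at a time.

\paragraph{Our contribution}
We replace the single-network theorem by a direct computation. We write down
a product $U$ along one row and a product $V$ along one column such that
\[
  \E[U]=\pi_q,\qquad \E[V]=\rho_r,\qquad
  \E[U\,X_{ij}\,V]=\pi_q\,\rho_r\,\alpha_{qr},
\]
where $X_{ij}$ is the entry at which the row and the column cross. Only
conditional independence is used, and the required network sizes are those
of~\cite{LBD}. The iterative merging is replaced by the remark that, in a
matrix with distinct entries, a value determines its position.

The $\pi\rho$ part of the theorem is false as printed, as the example of
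Section~\ref{ssec:example} shows. Under the hypotheses of~\cite{LBD}, we
prove that its conclusion holds \emph{if and only if} the pattern of empty
blocks satisfies an explicit condition. The theorem is therefore proved in
every case in which it is true.

\paragraph{Related work}
Celisse, Daudin and Pierre~\cite[Theorem~2.1]{CDP} identify a block model by
finding first the mean degrees and proportions of the blocks, and then the
connectivities. They form a Hankel matrix of moments, build a polynomial from
its minors, locate its roots and invert a Vandermonde matrix. Keribin et
al.~\cite{KBCG} extend this result to the bipartite case, and Mariadassou and
Tabouy~\cite{MT} treat unipartite networks with exponential family emissions.
Gunderson, Bravo-Hermsdorff and Orbanz~\cite{GBO} recover the parameters from
the eigenvalues of matrix pencils. We keep the two-step plan of~\cite{CDP}.

Two further ideas are borrowed. Pooling the atoms of two competing mixtures,
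which explains the size $2Q-1$, goes back at least to Teicher's work on
binomial mixtures~\cite{T}. Selecting a block by a polynomial in the degree
is a known device for graph limits; see Glebov, Kr\'al' and
Volec~\cite[Section~3]{GKV}, and~\cite{GKP} for related results on block
models. Here the selecting polynomial is built on the pooled degrees and is
evaluated on the data factor by factor. One statistic then serves both steps,
and no moment problem has to be solved.

Matching blocks across networks through distinct connectivities is the idea
of~\cite{LBD}, which builds on the unipartite work~\cite{CBD}. Fang, Liu and
Zhang~\cite{FLZ} also use distinct block distributions, for a single Gaussian
matrix. Their argument starts from the identifiability of Gaussian mixtures,
which has no counterpart for a single Bernoulli entry.

\paragraph{Outline}
Section~\ref{sec:models} recalls the models and gives the counterexample.
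Section~\ref{sec:ident} states the theorem, and Section~\ref{sec:disc}
compares the proofs. Appendix~\ref{app:proof} contains the whole proof and
relies on no cited result. Appendix~\ref{app:variants} treats two variants.

\section{Existing models and a motivating example}\label{sec:models}

\subsection{A single biSBM}

Let $X$ be an $n_1\times n_2$ matrix. Row $i$ carries a label
$Z_i\in\{1,\dots,Q_1\}$ with law $\bpi$, and column $j$ carries a label
$W_j\in\{1,\dots,Q_2\}$ with law $\brho$. All labels are independent, and all
proportions $\pi_q,\rho_r$ are positive. Given the labels, the entries are
independent and $X_{ij}\sim\mathcal F(\cdot\,;\alpha_{Z_iW_j})$. Here
$\mathcal F(\cdot\,;\alpha)$ is the Bernoulli or the Poisson law with mean
$\alpha$; any fixed family of integrable laws indexed by the mean would do.
We write
\[
  a=\bal\brho,\qquad b=\bpi^\top\bal ,
\]
so that $a_q=\E[X_{ij}\mid Z_i=q]$ and $b_r=\E[X_{ij}\mid W_j=r]$. We call
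$(\bpi,\brho,\bal)$ \emph{separated} if neither $a$ nor $b$ has a repeated
coordinate.

\subsection{Collections of biSBM}

A collection consists of independent networks $X^1,\dots,X^M$, where $X^m$
has size $n_1^m\times n_2^m$.

\paragraph{iid-colBiSBM model}
Every network follows the biSBM with the same parameter
$\bth=(\bpi,\brho,\bal)$.

\paragraph{$\pi\rho$-colBiSBM model}
The matrix $\bal$ is shared, while network $m$ has proportions
$\bpi^m,\brho^m$ that may contain zeros. The \emph{supports} are the sets
\[
  \cQ_1^m=\{q:\pi^m_q>0\},\qquad \cQ_2^m=\{r:\rho^m_r>0\},
\]
of sizes $Q_1^m$ and $Q_2^m$. We say that network $m$ \emph{contains} these
blocks. Every block must be contained in some network. Thus $X^m$ follows a
biSBM whose parameter
$(\overline\bpi^m,\overline\brho^m,\overline\bal^m)$ is the restriction of
$(\bpi^m,\brho^m,\bal)$ to the supports.

A position $(q,r)$ is \emph{visible} if some network contains both $q$ and
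$r$. The other entries of $\bal$ do not affect the law. As in the parameter
count of~\cite{LBD}, they are not regarded as parameters.

\subsection{Two networks whose blocks cannot be matched}\label{ssec:example}

Take $M=Q_1=Q_2=2$, networks of any sizes at least $3\times3$, and
\[
  \bpi^1=\bpi^2=(\tfrac12,\tfrac12),\qquad \brho^1=(1,0),\qquad \brho^2=(0,1).
\]
All four positions are visible. The matrices
\[
  \bal=\begin{pmatrix}0.1&0.3\\0.2&0.4\end{pmatrix},\qquad
  \bal'=\begin{pmatrix}0.1&0.4\\0.2&0.3\end{pmatrix}
\]
give the same law, since passing from one to the other only renames the row
blocks of network~2. Both parameters satisfy the hypotheses
of~\cite[Property~1]{LBD}, recalled below as (2.1)--(2.4). Yet $0.1$ and
$0.3$ share a row in $\bal$ and not in $\bal'$, so no permutation of rows and
columns turns one matrix into the other. The two networks have no common
column block against which their row blocks could be compared.

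\section{Identifiability of the models}\label{sec:ident}

A parameter $\bth'$ is a \emph{label switching} of $\bth$ if there are
permutations $\sigma$ and $\tau$ such that
\[
  \pi'^{\,m}_{\sigma(q)}=\pi^m_q,\qquad
  \rho'^{\,m}_{\tau(r)}=\rho^m_r,\qquad
  \alpha'_{\sigma(q)\tau(r)}=\alpha_{qr}
\]
for all $m,q,r$, the last equality being required at visible positions. As in
the notation $\bth_{S^{(1)},S^{(2)}}$ of~\cite{LBD}, the numbers of blocks and
the supports are given; Appendix~\ref{app:variants} deals with unknown
supports. We call $\bth$ \emph{identifiable} if every parameter of the model
with the same law is a label switching of $\bth$.

The example suggests the following definition. For a row block $q$, take the
networks that contain $q$, and join two of them when they share a column
block. The connected components of this graph are the \emph{components of
$q$}. Each is a set of networks. The components of a column block are defined
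by exchanging rows and columns.

\begin{property}\label{prop:main}
A parameter of the iid-colBiSBM is identifiable as soon as:
\begin{enumerate}[label=\textup{(1.\arabic*)},leftmargin=3.2em]
\item some network $m^*$ has $n_1^{m^*}\ge 2Q_2-1$ and $n_2^{m^*}\ge 2Q_1-1$;
\item $\bal\brho$ has no repeated coordinate;
\item $\bpi^\top\bal$ has no repeated coordinate.
\end{enumerate}
Let $\bth$ be a parameter of the $\pi\rho$-colBiSBM such that:
\begin{enumerate}[label=\textup{(2.\arabic*)},leftmargin=3.2em]
\item $n_1^m\ge 2Q_2^m-1$ and $n_2^m\ge 2Q_1^m-1$ for every $m$;
\item $\overline\bal^m\overline\brho^m$ has no repeated coordinate, for every $m$;
\item $(\overline\bpi^m)^\top\overline\bal^m$ has no repeated coordinate, for every $m$;
\item $\bal$ has no repeated entry.
\end{enumerate}
Then $\bth$ is identifiable if and only if its supports satisfy:
\begin{enumerate}[label=\textup{(2.\arabic*)},start=5,leftmargin=3.2em]
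\item whenever two distinct row blocks, or two distinct column blocks, have a
component in common, neither of them has another component.
\end{enumerate}
\end{property}

Conditions (1.1)--(1.3) and (2.1)--(2.4) are those of~\cite{LBD}.
Condition~(2.5) holds in particular when every block has a single component.
This is so if one network contains all the blocks, or if one row block and
one column block occur in every network. The proof is in
Appendix~\ref{app:proof}.

\section{Discussion}\label{sec:disc}

The classical argument computes the parameters from the law, so it must find
the unknown degrees $a_q$ as roots or eigenvalues. Identifiability only asks
us to compare two given parameters. Both lists of degrees are then available,
and a statistic can be built from them. Table~\ref{tab:steps} shows the work
that this removes. The price is that our argument, unlike those
of~\cite{CDP,GBO}, gives no procedure for computing the degrees.

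\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:steps}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.9cm}|p{7cm}|p{4.3cm}|}
\hline
Step & Route of \cite{CDP,KBCG,LBD} & Present proof\\
\hline
Degrees and proportions & Factor a Hankel matrix, form a polynomial from its
minors, find its degree and roots, invert a Vandermonde matrix
& The expectation of $U$\\
\hline
Connectivities & Factor a matrix of joint moments and invert the outer factors
& The expectation of $UX_{ij}V$\\
\hline
Matching & Merge the matrices in turn, updating earlier matches
& Locate $\alpha_{qr}$ in $\bal'$\\
\hline
\end{tabular}
\end{table}

Condition~(2.5) involves only the supports, so it can be checked on a fitted
model. When it fails, the correspondence between some blocks of different
networks is arbitrary, however large the networks are.

\appendix
\renewcommand{\theequation}{S-\arabic{equation}}
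\setcounter{equation}{0}

\section{Proof of the identifiability result}\label{app:proof}

\begin{lemma}\label{lem:one}
Let $\bth$ and $\bth'$ be biSBM parameters, with $(Q_1,Q_2)$ and
$(Q_1',Q_2')$ blocks, that give the same law to an $n_1\times n_2$ matrix
$X$, where
\[
  n_1\ge Q_2+Q_2'-1,\qquad n_2\ge Q_1+Q_1'-1 .
\]
Assume that $\bth$ is separated, and that $\bth'$ is separated or has the
same numbers of blocks as $\bth$. Then $\bth'$ is a label switching of
$\bth$.
\end{lemma}

\begin{proof}
Let $Z$ and $W$ be the labels of the last row and the last column. Given $Z$,
the entries of the last row have mean $a_Z$. They are also independent,
because they involve different column labels.

Let $T$ be the set of all coordinates of $a$ and $a'$. For $t\in T$, list the
other elements of $T$ as $s_1,\dots,s_d$. Since $d\le Q_1+Q_1'-1\le n_2$, we
may define
\begin{equation}\label{eq:U}
  U_t=\prod_{j=1}^{d}\frac{X_{n_1j}-s_j}{t-s_j},
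  \qquad\text{and then}\qquad
  \E_{\bth}[U_t\mid Z]=\prod_{j=1}^{d}\frac{a_Z-s_j}{t-s_j}=\ind_{a_Z=t}.
\end{equation}
The same identity holds under $\bth'$, with $a'$ in place of $a$. Define
$V_u$ in the same way from the last column and the coordinates of $b$ and
$b'$.

\emph{Proportions.} The statistic $U_t$ has the same expectation under both
parameters, so
\[
  \PP_{\bth}(a_Z=t)=\PP_{\bth'}(a'_Z=t)\qquad\text{for all }t\in T.
\]
The proportions are positive, so $a$ and $a'$ take the same $Q_1$ values.
Under either assumption on $\bth'$, it follows that $a'$ is a permutation of
$a$. Relabel $\bth'$ so that $a'=a$; the last display then reads
$\bpi'=\bpi$. Likewise we arrange that $b'=b$ and $\brho'=\brho$.

\emph{Connectivities.} We now know that $d=Q_1-1<n_2$, so $U_t$ does not
involve the last column. Similarly $V_u$ does not involve the last row. Given
$(Z,W)$, the variables $U_t$, $X_{n_1n_2}$ and $V_u$ are therefore
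independent, as they share no entry and no further label.
By~\eqref{eq:U},
\begin{equation}\label{eq:UXV}
  \E_{\bth}\bigl[U_{a_q}\,X_{n_1n_2}\,V_{b_r}\bigr]
  =\E_{\bth}\bigl[\ind_{Z=q}\;\alpha_{ZW}\;\ind_{W=r}\bigr]
  =\pi_q\rho_r\alpha_{qr}.
\end{equation}
Under $\bth'$ the same statistic has expectation $\pi_q\rho_r\alpha'_{qr}$.
Hence $\bal'=\bal$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:main}]
We take the models in turn.

\medskip\noindent\textbf{iid-colBiSBM.}
Apply Lemma~\ref{lem:one} to $X^{m^*}$.

\medskip\noindent\textbf{$\pi\rho$-colBiSBM, sufficiency of (2.5).}
Let $\bth'$ have the same supports and the same law as $\bth$. By
(2.1)--(2.3), Lemma~\ref{lem:one} applies to each network. It gives
permutations $\phi_m$ of $\cQ_1^m$ and $\psi_m$ of $\cQ_2^m$ such that, for
$q\in\cQ_1^m$ and $r\in\cQ_2^m$,
\begin{equation}\label{eq:local}
  \pi'^{\,m}_{\phi_m(q)}=\pi^m_q,\qquad
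  \rho'^{\,m}_{\psi_m(r)}=\rho^m_r,\qquad
  \alpha'_{\phi_m(q)\psi_m(r)}=\alpha_{qr}.
\end{equation}
Every visible value of $\bal$ is thus a visible value of $\bal'$. By (2.4)
there are as many such values as visible positions, so each occupies exactly
one visible position of $\bal'$. The row of the position of $\alpha_{qr}$ is
$\phi_m(q)$, for any network $m$ containing $q$ and $r$. Consequently,
\begin{equation}\label{eq:const}
  m\longmapsto\phi_m(q)\quad\text{is constant on each component of }q.
\end{equation}
The same holds for the maps $\phi_m^{-1}$, on exchanging $\bth$ and $\bth'$.

We claim that $\phi_m(q)$ does not depend on $m$. If $q$ has a single
component, this is~\eqref{eq:const}. Otherwise, let $K$ be any component of
$q$, and let $q'$ be the value of $\phi_m(q)$ on $K$. The networks of $K$
contain $q'$, so $K$ lies in a component $K'$ of $q'$. On $K'$, the constant
$\phi_m^{-1}(q')$ equals $q$. Hence the networks of $K'$ contain $q$, and
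$K'=K$. Condition~(2.5) forces $q'=q$, which proves the claim.

Write $\sigma(q)$ for the common value. The map $\sigma$ permutes each
$\cQ_1^m$, and these sets cover all the row blocks, so $\sigma$ is a
permutation. The columns give a permutation $\tau$ in the same way.
By~\eqref{eq:local}, $\bth'$ is a label switching of $\bth$.

\medskip\noindent\textbf{$\pi\rho$-colBiSBM, necessity of (2.5).}
By symmetry, suppose that row blocks $q\ne q'$ share a component $K$, and
that $q$ has another component $L$. Put $R=\bigcup_{m\in K}\cQ_2^m$. Define
$\bth'$ by exchanging $\pi^m_q$ with $\pi^m_{q'}$ for $m\in K$, and
$\alpha_{qr}$ with $\alpha_{q'r}$ for $r\in R$.

The networks of $K$ are only relabelled. A network outside $K$ that contains
$q$ or $q'$ contains no block of $R$, since it would otherwise belong to $K$.
So the networks outside $K$ keep their restricted parameters. Thus $\bth'$
has the same supports and law as $\bth$, and it also satisfies (2.1)--(2.4).
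But the entries of row $q$ seen by $K$ have moved to row $q'$, while those
seen by $L$ have stayed in row $q$. By (2.4), no label switching does this.
\end{proof}

\section{On two variants of the result}\label{app:variants}

\subsection{Unknown supports}

Let $\bth$ and $\bth'$ satisfy (2.1)--(2.4), with the same $(Q_1,Q_2)$ and
the same law, but possibly different supports. Averaging the two versions of
(2.1) gives the size condition of Lemma~\ref{lem:one}, and both restricted
parameters are separated. So~\eqref{eq:local} holds with bijections
$\phi_m,\psi_m$ onto the supports of $\bth'$, and~\eqref{eq:const} follows
from (2.4) for $\bth'$. Suppose that every block of $\bth$ has a single
component. Then $\sigma$ and $\tau$ are well defined, and they are onto
because every block of $\bth'$ occurs in some network. Hence $\bth'$ is a
label switching of $\bth$, and the supports are identified as well.

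For arbitrary supports, \eqref{eq:local} and (2.4) show that the maps
$\phi_m\times\psi_m$ combine into an injection of the visible positions into
$\{1,\dots,Q_1\}\times\{1,\dots,Q_2\}$. It acts as a product on each
$\cQ_1^m\times\cQ_2^m$, and its image meets every row and every column.
Conversely, any injection with these properties defines,
through~\eqref{eq:local}, a parameter that has the same law and satisfies
(2.1)--(2.4). In this setting, therefore, $\bth$ is identifiable exactly when
every such injection is the restriction of a product $\sigma\times\tau$ of
permutations.

\subsection{$\pi$-colBiSBM and $\rho$-colBiSBM}

The $\pi$-colBiSBM is the submodel in which all the $\brho^m$ equal one
positive vector $\brho$. The $\rho$-colBiSBM is its transpose. The supports
are again given.

\begin{property}\label{prop:pi}
A parameter of the $\pi$-colBiSBM is identifiable if it satisfies
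\textup{(2.1)} and \textup{(2.3)}, and neither $\bal\brho$ nor $\brho$ has a
repeated coordinate. The transposed statement holds for the
$\rho$-colBiSBM.
\end{property}

\begin{proof}
The vector $\overline\bal^m\brho$ is a subvector of $\bal\brho$, so (2.2)
holds, and Lemma~\ref{lem:one} gives~\eqref{eq:local}. Therefore
$\rho'_{\psi_m(r)}=\rho_r$ and $(\bal'\brho')_{\phi_m(q)}=(\bal\brho)_q$.
Thus $\brho'$ takes $Q_2$ distinct values and $\bal'\brho'$ takes $Q_1$
distinct values, each exactly once. It follows that $\psi_m(r)$ and
$\phi_m(q)$ do not depend on $m$, and they define permutations as before.
\end{proof}

The supplementary Property~2 of~\cite{LBD} bounds $n_2^m$ for only one
network, which is not enough. Take Bernoulli emissions with $Q_1=2$ and
$Q_2=1$. Let $X^1$ be $1\times3$ with $\bpi^1=(1,0)$, and let $X^2$ be
$1\times1$. The two choices
\[
  \bal=(0.2,\,0.6)^\top,\ \ \bpi^2=(\tfrac12,\tfrac12)
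  \qquad\text{and}\qquad
  \bal=(0.2,\,0.8)^\top,\ \ \bpi^2=(\tfrac23,\tfrac13)
\]
satisfy the conditions given there. Under both, $X^1$ has independent entries
of mean $0.2$, and the single entry of $X^2$ has mean $0.4$.

\end{document}
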